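# Learning the Prior Can Hurt in Bandits: A Cube-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

AdaTS, due to Basu, Kveton, Zaheer, and Szepesvári, is Thompson sampling that learns its prior from earlier bandit tasks. We ask whether it can be better not to learn, even when the model is correct and inference is exact. It can, by a polynomial factor. We give a linear Gaussian bandit with three arms and horizon $n$ where Thompson sampling that discards all earlier tasks has polylogarithmic Bayes regret per task. AdaTS has regret $\tilde\Omega(n^{1/3})$ in every task after the first, and so does an oracle that is given the true prior. The exponent is sharp. For any fixed number of arms, if the regret without learning is $R$, then the regret with learning is at most $R+\tilde O((nR)^{1/3})$. This is attained for all $R$ between $\mathrm{polylog}(n)$ and $\sqrt n$.

## 1 Introduction

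An agent solves a sequence of bandit tasks drawn from a common unknown prior. Basu et al. [1] consider three ways to run Thompson sampling in this problem. Agnostic TS solves each task from scratch, AdaTS conditions on all earlier tasks, and OracleTS is told the prior. Each algorithm samples from an exact posterior, so they differ only in how much they know.

It is natural to expect that more knowledge gives less regret. Basu et al. read their upper bounds this way. They argue that agnostic TS eventually loses to AdaTS, and they treat OracleTS as unbeatable [1, Sections 4.2 and 5]. But an ordering of upper bounds does not order the regrets. Imagine a bad arm whose reward says which of two good arms is better. An agent who does not know that the arm is bad pulls it for a while and benefits. An agent who has learned the prior never pulls it. This raises two questions. Can the effect be large, on average over a correctly specified Gaussian model? If so, how large?

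This paper has three contributions. First, we show that learning the prior can raise the per-task Bayes regret from $\mathrm{polylog}(n)$ to $\tilde\Omega(n^{1/3})$, with three arms in two dimensions (Theorem 5). Second, we prove a matching upper bound, which compares the actual regrets of the algorithms (Theorem 3). For a fixed number of arms, the worst case is $\tilde\Theta((nR)^{1/3})$, where $R$ is the regret of agnostic TS. Third, we prove a weaker comparison that depends only logarithmically on the number of arms (Theorem 4). These results are consistent with the theorems in [1], but they refute the expected ordering.

## 2 Setting

We use the linear model of [1, Section 3.2]. The action set $\mathcal A\subset\mathbb R^d$ has $K\ge2$ arms. A meta-parameter $\mu_*\sim\mathcal N(\mu_q,\Sigma_q)$ is drawn once. Given $\mu_*$, the tasks $s\in[m]$ have independent parameters $\theta_{s,*}\sim\mathcal N(\mu_*,\Sigma_0)$. Each task lasts $n\ge2$ rounds, and pulling arm $a$ returns $a^\top\theta_{s,*}$ plus independent Gaussian noise. Covariances may be singular. Let $\Sigma=\Sigma_q+\Sigma_0$.

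**Assumption 1.** The noise variance is $1$, and $a^\top\Sigma a\le1$ for all $a\in\mathcal A$.

Within a task, we write $\theta$ for its parameter, $A_*$ for its optimal arm, and $A_t$ for the arm pulled in round $t$. Ties are always broken by one fixed order. The gap of arm $a$ is $\Delta_\theta(a)=\max_b b^\top\theta-a^\top\theta$. The *per-task Bayes regret* is $\mathbb E\sum_{t=1}^n\Delta_\theta(A_t)$, where the expectation includes $\mu_*$ and all earlier tasks.

The letter $C$ denotes a universal constant that may change between occurrences. The standard normal density and upper tail are $\phi$ and $\bar\Phi$. We fix
$$L=\log(Kn),\qquad \beta=\sqrt{8L},\qquad \delta=2Ke^{-\beta^2/2}\le K^{-2}n^{-4}.$$
The symbols $\tilde O$, $\tilde\Omega$, and $\tilde\Theta$ hide powers of $L$.

## 3 Algorithms

The three algorithms have a common form within a task. Marginally, $\theta\sim\mathcal N(\mu_q,\Sigma)$. The agent first sees *side information* $Z$, given which $\theta$ is Gaussian with covariance at most $\Sigma$. In each round it samples from its posterior and pulls the best arm for the sample. There is no forced exploration, as in Algorithm 1 of [1]. We call this a *run*.

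| Algorithm | Side information | Per-task Bayes regret |
|---|---|---|
| Agnostic TS | none | $R_{\rm ts}$ |
| AdaTS in task $s$ | history of tasks $1,\dots,s-1$ | $R_{\rm ada}(s)$ |
| OracleTS | $\mu_*$ | $R_{\rm or}$ |

Let $\mathbb E_t$ condition on $Z$ and the rounds before $t$. The posterior is $\mathcal N(\hat\mu_t,\hat\Sigma_t)$, and the *width* of a vector $v$ is $w_t(v)=(v^\top\hat\Sigma_tv)^{1/2}$. We need three standard facts.

First, under $\mathbb E_t$, the arm $A_t$ is independent of $\theta$ and distributed as $A_*$. Hence
$$\mathbb E\,\Delta_\theta(A_t)=\mathbb E\,A_*^\top(\theta-\hat\mu_t).\tag{1}$$

Second, since arms have width at most $1$, the elliptical potential lemma [2] gives
$$\sum_{t=1}^n w_t(A_t)^2\le2d\log(1+n).\tag{2}$$

Third, the posterior variance is the error of the best linear predictor:
$$w_t(v)^2=\min_\alpha\Big\{w_1\Big(v-\sum_{j<t}\alpha_jA_j\Big)^2+\|\alpha\|_2^2\Big\}.$$
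So an arm pulled $N$ times has width at most $N^{-1/2}$. By the triangle and Cauchy–Schwarz inequalities, every seminorm $w'\le w_1$ also satisfies
$$w'(v)^2\le\Big(1+\sum_{j<t}w'(A_j)^2\Big)\,w_t(v)^2.\tag{3}$$
This holds for any sequence of pulled arms. In particular, $w_1(v)^2\le t\,w_t(v)^2$.

## 4 Regret Bounds

### 4.1 Generic Regret Identity

We begin by writing regret as a linear function of the posterior covariance. We index unordered pairs of distinct arms $\{a,b\}$ by $c$, and also write $c$ for the vector $a-b$. For $\eta>0$, let
$$\pi_a(\theta)=\frac{e^{a^\top\theta/\eta}}{\sum_{a'} e^{a'^\top\theta/\eta}},\qquad \omega_c=\frac{\pi_a(\theta)\pi_b(\theta)}{\eta},\qquad g_c=\Delta_\theta(a)+\Delta_\theta(b),\qquad \sigma_c=\sqrt{c^\top\Sigma c}\le2 .$$
All limits below are as $\eta\to0$.

**Lemma 1.** Suppose that, given a $\sigma$-field $\mathcal F$, the parameter $\theta$ is Gaussian with mean $\hat\mu$, covariance $\hat\Sigma\preceq\Sigma$, and width $w$. For any bounded $\mathcal F$-measurable $X$,
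$$\mathbb E[X\,A_*^\top(\theta-\hat\mu)]=\lim\sum_c\mathbb E[X\,\omega_c\,w(c)^2].$$
In particular, the regret of any run is $\lim\sum_{c,t}\mathbb E[\omega_c\,w_t(c)^2]$.

The weight $\omega_c$ does not depend on the algorithm, which lets us compare different runs. It concentrates where $a$ and $b$ tie for the maximum. Precisely, if $k_\eta$ is the logistic density with scale $\eta$, then
$$\omega_c\le k_\eta(c^\top\theta),\qquad \lim\mathbb E[\omega_cg_c]=0.\tag{4}$$
The first claim follows from $\pi_a\pi_b\le\pi_a\pi_b/(\pi_a+\pi_b)^2$. The second follows from $\omega_cg_c\le(g_c/\eta)e^{-g_c/\eta}$ and bounded convergence.

*Proof of Lemma 1.* The map $\theta\mapsto\sum_a\pi_a(\theta)a$ has Jacobian $\sum_c\omega_c\,cc^\top$. Gaussian integration by parts given $\mathcal F$ yields
$$\mathbb E\Big[X\sum_a\pi_a(\theta)\,a^\top(\theta-\hat\mu)\Big]=\sum_c\mathbb E[X\omega_cw(c)^2].$$
As $\eta\to0$, the distribution $\pi(\theta)$ concentrates on the maximizers. Almost surely, any two maximizers $a,b$ have $w(a-b)=0$, and thus $(a-b)^\top(\theta-\hat\mu)=0$. Dominated convergence gives the first claim, and (1) gives the second. ∎

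### 4.2 Linear Bandit with Few Arms

The next quantity measures how much the width of an arm can exceed a multiple of its gap:
$$U_t(\theta)=\max_{a\in\mathcal A}\{w_t(a)-\beta\Delta_\theta(a)\}\in[0,1].$$
By definition, for all arms $a$ and pairs $c$,
$$w_t(a)\le U_t+\beta\min\{\Delta_\theta(a),1\},\qquad w_t(c)\le2U_t+\beta g_c.\tag{5}$$

Our main technical step is an analogue of (2) under the weights $\omega_c$. It is not immediate, because these weights concentrate on a set of probability zero.

**Lemma 2.** Consider any run and any pair $c$ with $\sigma_c>0$. Let $I_{t,c}=\mathbf 1\{n\,w_t(c)^2\ge\sigma_c^2\}$. Then
$$\limsup\ \sigma_c\,\mathbb E\Big[\omega_c\sum_{t=1}^nI_{t,c}\big(U_t^2+\min\{\Delta_\theta(A_t),1\}^2\big)\Big]\le CdL^4 .$$

The proof is in Appendix A. Without side information, $I_{t,c}=1$ always, by (3).

**Theorem 3 (Few arms).** Let $R$ be the regret of the run without side information, and $R'$ that of any run with side information. Then
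$$R'\le R+\underbrace{C\,(K^2dL^5)^{2/3}\,(nR)^{1/3}}_{\text{Loss from knowing more}}.$$
In particular, this holds when $(R,R')$ is $(R_{\rm ts},R_{\rm ada}(s))$, $(R_{\rm ts},R_{\rm or})$, or $(R_{\rm ada}(s),R_{\rm or})$.

*Proof.* Let the two runs share $\theta$, and mark the informed run by primes. Pairs with $\sigma_c=0$ contribute nothing in Lemma 1. If $I'_{t,c}=0$, then $w'_t(c)^2<\sigma_c^2/n\le w_t(c)^2$. So these terms contribute at most $R$ to $R'$.

For the remaining terms, define
$$S=\sum_{j=1}^n\min\{\Delta_\theta(A_j),1\}^2,\qquad \rho_t=1+2nU_t'^2+2\beta^2S .$$
By (5), $1+\sum_{j<t}w'_t(A_j)^2\le\rho_t$. Thus (3) gives
$$w'_t(c)^2\le\rho_t\,w_t(c)^2.$$
Also by (5),
$$w'_t(c)^2\le\sigma_cw'_t(c)\le2\sigma_c\sqrt{\rho_t/n}+2\beta g_c.$$
We combine the two bounds using $\min\{u,v\}\le u^{1/3}v^{2/3}$ and get
$$w'_t(c)^2\le\big(w_t(c)^2/n\big)^{1/3}(2\sigma_c\rho_t)^{2/3}+2\beta g_c .$$
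Multiply by $\omega_cI'_{t,c}$, take expectations, and sum over $c$ and $t$. The last term vanishes in the limit by (4). Hölder's inequality and Lemma 1 give
$$R'\le R+(R/n)^{1/3}\Big(\sum_c\limsup\,2\sigma_c\,\mathbb E\Big[\omega_c\sum_tI'_{t,c}\rho_t\Big]\Big)^{2/3}.$$
We bound the three parts of $\rho_t$ by (4), by Lemma 2 for the informed run, and by Lemma 2 for the uninformed run. Each pair then contributes at most $CndL^5$, which proves the inequality.

The first two special cases are immediate. For the third, apply the inequality conditionally on the earlier tasks and use concavity of the cube root. ∎

When $R$ is of order $\sqrt n$, the bound is of the usual worst-case order in $n$. When $R$ is polynomially smaller, so is $R'$.

### 4.3 Linear Bandit with Many Arms

The polynomial dependence on $K$ can be removed at the cost of a larger exponent.

**Theorem 4 (Many arms).** For $R$ and $R'$ as in Theorem 3,
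$$R'\le CL^5\,(d^2n)^{2/5}(1+R)^{1/5}.$$

The proof is in Appendix B. If $d$, $\log K$, and $R$ are polylogarithmic in $n$, then $R'=\tilde O(n^{2/5})$.

## 5 Lower Bound

Now we show that the loss in Theorem 3 occurs.

**Theorem 5 (Three arms).** For all sufficiently large $n$ and all $r\in[1,\sqrt n]$, there is a problem with $K=3$, $d=2$, and diagonal $\Sigma_q$ and $\Sigma_0$, satisfying Assumption 1, in which
$$R_{\rm ts}\le Cr\log^{10}n,\qquad \min\{R_{\rm or},R_{\rm ada}(s)\}\ge\frac{(nr)^{1/3}}{C\log^{11}n}\quad\text{for all }s\ge2 .$$

For $r=1$ and any number of tasks $m\ge2$, the total regret of agnostic TS is $\tilde O(m)$, while that of AdaTS and OracleTS is $\tilde\Omega(mn^{1/3})$.

The problem is as follows. Let $\ell=\log n$ and
$$p=\tfrac1{10}(r^2/n)^{1/3},\qquad \bar\Phi(x)=p,\qquad y=2+\sqrt{18\log\ell},$$
$$\sigma_q=\ell^{-2},\qquad\sigma_0=\ell^{-3},\qquad\gamma=\frac1{\ell\sqrt{np}},\qquad\varepsilon=\frac\gamma{\sigma_0}.$$
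Take $\mu_q=(-y\sigma_q,-x\sigma_0)$, $\Sigma_q=\mathrm{diag}(\sigma_q^2,0)$, and $\Sigma_0=\mathrm{diag}(0,\sigma_0^2)$. Thus $\theta=(\chi,\psi)$, where $\chi$ is shared by all tasks and $\psi$ is drawn afresh in each. The arms are
$$a_1=(1,0),\qquad a_2=(1,\varepsilon),\qquad a_3=(0,1).$$

The proof is in Appendix C. Here is the idea, ignoring logarithms. With probability $1/\mathrm{polylog}(n)$, the value of $\chi$ is so high that $a_3$ is clearly bad. An agent who knows this chooses between $a_1$ and $a_2$. It pulls $a_2$ about $np$ times and loses about $\gamma$ each time. These pulls reveal almost nothing about $\psi$, so its regret is $\sqrt{np}$.

Agnostic TS instead starts each task by pulling $a_3$. At polylogarithmic cost, this settles the sign of $\psi$ except with probability about $p$. Its regret is therefore about $1+p\sqrt{np}$. The choice $p\approx n^{-1/3}$ maximizes the ratio.

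## 6 Related Work

The model and the three algorithms come from Kveton et al. [3] and Basu et al. [1]. Bastani et al. [4], Wan et al. [5], and Peleg et al. [6] bound the regret of meta-learning relative to Thompson sampling with the true prior. Theorem 5 shows that this benchmark can be polynomially worse than not learning at all. Peleg et al. remark that a better bound under a more informative prior need not mean a better regret. We know of no earlier separation or sharp comparison of this kind. General bounds for linear Gaussian Thompson sampling [7, 8] limit the loss only to order $\sqrt n$.

It is well known that Thompson sampling neglects informative suboptimal arms [9]. Our three arms follow the geometry of Lattimore and Szepesvári [10], who compare Thompson sampling to a different, asymptotically optimal algorithm at a fixed parameter. Raghavan et al. [11] show that serving one group of users can raise the regret of LinUCB on another. Zhang and Combes [12] show that a mismatched posterior can beat the natural one on fixed combinatorial instances. Wrong priors can also hurt [13, 14]. In our comparison, both agents use the same rule, both posteriors are correct, and regret is averaged over the true model.

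For independent arms, Sellke and Valiant [15] prove that Thompson sampling pulls suboptimal arms at most twice as often, in expectation, as any other policy. So in the $K$-armed model of [1, Section 3.1], learning the prior at most doubles that count.

The computation in Lemma 1 is the softmax integration by parts used in Chatterjee's proof of the Sudakov–Fernique inequality [16]. A related Hessian formula appears in analyses of perturbed leaders [17]. Lemma 7 below resembles the logarithmic Bayes regret bounds of Atsidakou et al. [18] for BayesUCB.

## 7 Conclusions

Correctly learning a correct prior can make Thompson sampling polynomially worse. For a fixed number of arms, we determine the worst case up to logarithmic factors: regret $R$ can become $(nR)^{1/3}$, and no more.

Two limitations remain. The logarithmic factors in Theorem 5 are large, so the construction says nothing about practical horizons. Also, when $K$ grows polynomially with $n$ while $d$ and $R$ stay polylogarithmic, we only place the worst-case exponent between $1/3$ and $2/5$.

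## A Proofs for Section 4.2: Few Arms

### A.1 One Round

Fix a run and a round $t$. Say that $\vartheta$ is *$h$-close* to $\theta$ if $|a^\top(\vartheta-\theta)|\le h\,w_t(a)$ for all arms $a$. By a union bound, $\theta$ is $\beta$-close to $\hat\mu_t$ except with conditional probability $\delta$. Define
$$F_t(\vartheta)=U_t(\vartheta)^2+\sum_a\mathbb P_t(A_t=a)\min\{\Delta_\vartheta(a),1\}^2,$$
$$G_t(\theta)=\sup\{F_t(\vartheta):\vartheta\text{ is }\beta^{-1}\text{-close to }\theta\}.$$
The function $F_t$ is continuous with values in $[0,2]$.

**Lemma 6.** $\mathbb E_tG_t(\theta)\le C\big(\beta^2\,\mathbb E_tw_t(A_t)^2+\delta\big)$.

*Proof.* We drop the index $t$. Let $\lambda=2/\beta$, and let $A_+=\arg\max_a\{a^\top\theta+\lambda w(a)\}$ be the best arm under a small bonus.

We first compare $A_+$ with $A_*$. For an arm $b$ with $w(b)>0$, put $e_b=\hat\Sigma b/w(b)$ and $\xi_b=b^\top(\theta-\hat\mu)/w(b)$. Then $a^\top e_b\le w(a)$ for all $a$, with equality at $a=b$. So if $A_+=b$, then $b$ is the optimal arm at $\theta+\lambda e_b$. The law of $\theta+\lambda e_b$ has density $e^{\lambda\xi_b-\lambda^2/2}$ with respect to that of $\theta$. Therefore
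$$\mathbb P(A_+=b,\ \xi_b\le\beta)\le\mathbb E\big[\mathbf 1\{A_*=b,\ \xi_b\le\beta+\lambda\}\,e^{\lambda\xi_b-\lambda^2/2}\big]\le e^3\,\mathbb P(A_*=b).$$
Multiplying by $w(b)^2\le1$ and summing gives
$$\mathbb E\,w(A_+)^2\le e^3\,\mathbb E\,w(A_*)^2+\delta.\tag{6}$$

Now let $\vartheta$ be $\beta^{-1}$-close to $\theta$. For every arm $a$,
$$\beta\Delta_\vartheta(a)\ge\beta(A_+-a)^\top\theta-w(A_+)-w(a)\ge w(a)-3w(A_+).$$
Hence $U(\vartheta)\le3w(A_+)$. The optimal arm at $\vartheta$ has width at most $U(\vartheta)$, so also
$$\Delta_\vartheta(a)\le\Delta_\theta(a)+3w(A_+)+w(a).$$
With $A$ the pulled arm, it follows that
$$\mathbb E\,G(\theta)\le C\,\mathbb E\big[w(A_+)^2+w(A)^2+\min\{\Delta_\theta(A),1\}^2\big].$$

Finally, let $\tilde\theta$ be the posterior sample. Except with probability $2\delta$, both $\theta$ and $\tilde\theta$ are $\beta$-close to $\hat\mu$. In that case
$$\Delta_\theta(A)\le(A_*-A)^\top(\theta-\tilde\theta)\le2\beta\,(w(A_*)+w(A)).$$
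Since $A$ and $A_*$ have the same law, (6) completes the proof. ∎

### A.2 Proof of Lemma 2

Under $\mathbb E_t$, the arm $A_t$ is independent of $\theta$. By (4), it therefore suffices to bound
$$\Lambda=\lim\ \sigma_c\sum_t\mathbb E\big[I_{t,c}\,\mathbb E_t[k_\eta(c^\top\theta)F_t(\theta)]\big].$$

**Passing to the hyperplane.** Fix a history with $I_{t,c}=1$, and put
$$z_t=\frac{c^\top\hat\mu_t}{w_t(c)},\qquad\xi=\frac{c^\top\theta}{w_t(c)},\qquad e_c=\frac{\hat\Sigma_tc}{w_t(c)},\qquad\theta^\circ=\theta-\xi e_c.$$
Conditionally, $\xi\sim\mathcal N(z_t,1)$ is independent of $\theta^\circ$. Since $F_t$ is bounded and continuous,
$$\lim\mathbb E_t[k_\eta(c^\top\theta)F_t(\theta)]=\frac{\phi(z_t)}{w_t(c)}\,\mathbb E_tF_t(\theta^\circ).$$
For every $\eta$, the conditional expectation is at most $1/w_t(c)\le\sqrt n/\sigma_c$. So the limit can be taken inside the outer expectation.

**Leaving the hyperplane.** If $|\xi|\le1/\beta$, then $\theta^\circ$ is $\beta^{-1}$-close to $\theta$, and so $F_t(\theta^\circ)\le G_t(\theta)$. Moreover,
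$$\mathbb P_t(|\xi|\le1/\beta)=\phi(z_t)\int_{-1/\beta}^{1/\beta}\cosh(z_tu)\,e^{-u^2/2}\,du\ge\phi(z_t)/\beta .$$
By independence,
$$\phi(z_t)\,\mathbb E_tF_t(\theta^\circ)\le\beta\,\mathbb E_tG_t(\theta).$$
If $|z_t|>\beta$, the left side is also at most $\delta$. Define
$$X_t=I_{t,c}\,\mathbf 1\{|z_t|\le\beta\}\,\frac{\sigma_c}{w_t(c)}\le\sqrt n .$$
Lemma 6 and (2) give
$$\Lambda\le C\beta n^{3/2}\delta+C\beta^3\,\mathbb E\sum_tX_t\,w_t(A_t)^2\le C+C\beta^3dL\;\mathbb E\max_tX_t .$$

**Bounding the maximum.** Except with probability $n\delta$, we have $|c^\top(\theta-\hat\mu_t)|\le\beta w_t(c)$ for all $t$. On this event, $X_t>0$ implies $|c^\top\theta|\le2\beta w_t(c)$. Hence
$$\max_tX_t\le\min\{\sqrt n,\,2\beta/|N|\},\qquad N=c^\top\theta/\sigma_c.$$
The variable $N$ is Gaussian with unit variance, so $\mathbb P(|N|\le u)\le u$. Thus
$$\mathbb E\max_tX_t\le n^{3/2}\delta+1+\int_1^{\sqrt n}\frac{2\beta}u\,du\le C\beta L .$$
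We conclude that $\Lambda\le C\beta^4dL^2\le CdL^4$. ∎

## B Proofs for Section 4.3: Many Arms

We prove Theorem 4. In the setting of Lemma 1 with $X\ge0$, summing Gaussian tails over the arms gives
$$\mathbb E[XA_*^\top(\theta-\hat\mu)]\le\beta\,\mathbb E[Xw(A_*)]+\delta\sup X.\tag{7}$$
Let the two runs be conditionally independent given $\theta$, and define $S$ as in Theorem 3. By Lemma 6 and (2),
$$\mathbb E S\le CdL^2,\qquad\sum_t\mathbb E\,G'_t(\theta)\le CdL^2.\tag{8}$$

**Two auxiliary posteriors.** A Gaussian posterior can be refined to any smaller covariance on an enlarged probability space. To do so, split $\theta-\hat\mu$ into two conditionally independent Gaussian parts and reveal one.

Fix $t$, and write
$$w'=w'_t,\qquad\kappa=4\beta^4,\qquad J=\sum_{j<t}w'(A_j)^2\le n.$$
Refine the informed posterior, using fresh randomness, to a $\sigma$-field $\mathcal G$ with width $w'/\sqrt\kappa$ and mean $\nu$. Then add the first $t-1$ rounds of the uninformed run. The posterior remains Gaussian, and by (3) its width is at least $w'/\sqrt{\kappa+J}$. Refine it to a $\sigma$-field $\mathcal H$ with exactly this width.

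Measure closeness by $w'$, and let $\bar U$ be the supremum of $U'_t$ over the points that are $(2\beta)^{-1}$-close to $\nu$. This is $\mathcal G$-measurable. Except with probability $\delta$, the parameter $\theta$ is one of these points, and then
$$w'(A_*)\le U'_t(\theta)\le\bar U,\qquad\bar U^2\le G'_t(\theta),\qquad J\le2n\bar U^2+2\beta^2S.\tag{9}$$

**Regret decomposition.** Fix $W>0$ and $\rho\ge\max\{1,4nW^2\}$. Let $Y_1=\mathbf 1\{\bar U>W\}$ and $Y_2=\mathbf 1\{\bar U\le W,\ J>\rho\}$. By (3),
$$w'(c)^2\le(1+\rho)\,w_t(c)^2+\kappa Y_1\cdot\frac{w'(c)^2}{\kappa}+(\kappa+J)Y_2\cdot\frac{w'(c)^2}{\kappa+J}.$$
Apply Lemma 1 to each term, using $\mathcal G$ and $\mathcal H$ for the last two. Then (7) gives
$$\mathbb E\Delta_\theta(A'_t)\le(1+\rho)\,\mathbb E\Delta_\theta(A_t)+\beta\sqrt\kappa\,\mathbb E[Y_1w'(A_*)]+\beta\,\mathbb E[Y_2\sqrt{\kappa+J}\,w'(A_*)]+(2\kappa+n)\delta .$$

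Suppose that (9) holds. Then $Y_1w'(A_*)\le G'_t(\theta)/W$. If also $Y_2=1$, then $2n\bar U^2\le J/2$, and so $J\le4\beta^2S$. In that case,
$$\sqrt{\kappa+J}\,w'(A_*)\le\sqrt{2\kappa}\,JW/\sqrt\rho\le C\beta^4SW/\sqrt\rho .$$
The failure of (9) and the last term contribute at most $CL^2$ over all rounds. Summing over $t$ and using (8), we obtain
$$R'\le CL^5\Big(\rho\bar R+\frac dW+\frac{dnW}{\sqrt\rho}\Big),\qquad\bar R=1+R .$$

**Tuning.** Let $T=(d^2n)^{2/5}\bar R^{1/5}$. If $\bar R\le d\sqrt n$, then $W=d/T$ and $\rho=4T/\bar R$ are admissible, and each of the three terms is at most $4T$. Otherwise $T\ge d\sqrt n$, while (1), (7), and (2) give $R'\le CL\sqrt{dn}$.

The comparison of OracleTS with AdaTS again follows by conditioning and concavity. ∎

## C Proofs for Section 5: Lower Bound

### C.1 Preliminaries

**Lemma 7.** The run without side information has regret at most
$$\sum_{c:\,\sigma_c>0}\min\Big\{n\sigma_c\,\phi\big(c^\top\mu_q/\sigma_c\big),\ \frac{CdL^4}{\sigma_c}\Big\}.$$

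*Proof.* We bound the contribution of each pair in Lemma 1. The first bound follows from $w_t(c)\le\sigma_c$ and (4). For the second, (5), $w_t(c)\le2$, and $U_t\le1$ give $w_t(c)^2\le4U_t^2+4\beta g_c$. Now use Lemma 2 and (4). ∎

In any run, the increment of $v^\top\hat\mu_t$ given the past and $A_t$ is a centered Gaussian with variance $w_t(v)^2-w_{t+1}(v)^2$. The maximal inequality for the associated exponential martingale gives
$$\mathbb P\big(\exists t:\ w_1(v)^2-w_t(v)^2\le V,\ |v^\top(\hat\mu_t-\hat\mu_1)|\ge h\big)\le2e^{-h^2/(2V)}.\tag{10}$$

From now on, we work in the problem of Section 5 with $n$ large. Then Assumption 1 holds, and
$$1\le x\le\sqrt\ell,\qquad\gamma\le n^{-1/3},\qquad\varepsilon\le1,\qquad L\le2\ell.$$
Since $|(\log\bar\Phi)'(u)|\le1+|u|$, we also have
$$p/C\le\bar\Phi(u)\le Cp\qquad\text{whenever }|u-x|\le4/\sqrt\ell.\tag{11}$$

### C.2 Regret of Agnostic TS

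**Lemma 8.** $R_{\rm ts}\le Cr\ell^{10}$.

*Proof.* Let $t_0=\lceil2\ell^8\rceil$ and $M=\lceil\ell^2\rceil$. Call $a_1$ and $a_2$ the *main arms*. We first show that, except with probability $e^{-\ell^2/C}$, there are fewer than $M$ main pulls in the first $t_0$ rounds.

Let $(\tilde\chi_t,\tilde\psi_t)$ be the posterior sample. Let $\zeta_t$ be $\tilde\chi_t$ standardized by its posterior mean and standard deviation. The $\zeta_t$ are i.i.d. standard normal. Each of the following statements fails with probability at most $e^{-\ell^2/C}$.

1. While there have been at most $M$ main pulls, the posterior mean of $\chi$ is at most $-(y-1)\sigma_q$. Indeed, (3) with $w'(v)=\sigma_q|v_1|$ shows that the variance of $\chi$ has dropped by at most $\sigma_q^4M$. Apply (10) with $h=\sigma_q$.
2. For all $t\le t_0$, we have $|\tilde\psi_t|\le\sigma_q$. Indeed, each $\tilde\psi_t$ has marginal law $\mathcal N(-x\sigma_0,\sigma_0^2)$, and $\sigma_q=\ell\sigma_0$.
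3. Fewer than $M$ rounds $t\le t_0$ have $\zeta_t\ge y-2$. Indeed, $\bar\Phi(y-2)\le\ell^{-9}$, so the failure probability is at most $(t_0\ell^{-9})^M$.

A main pull requires $\tilde\chi_t\ge-|\tilde\psi_t|$. Under statements 1 and 2, each of the first $M$ main pulls up to round $t_0$ therefore requires $\zeta_t\ge y-2$. Statement 3 then proves the claim.

Let $\hat\psi$ and $\tau$ be the posterior mean and standard deviation of $\psi$ after $t_0$ rounds. On the event above, $a_3$ has been pulled at least $\ell^8$ times, so $\tau\le\ell^{-4}=\sigma_0/\ell$. Also, $|\psi-\hat\psi|\le2\sqrt\ell\,\tau$ except with probability $2n^{-2}$. By (11),
$$\mathbb P(|\hat\psi|\le2\sqrt\ell\,\tau)\le e^{-\ell^2/C}+2n^{-2}+\bar\Phi(x-4/\sqrt\ell)\le Cp.\tag{12}$$

By (1), the first $t_0$ rounds cost at most $3t_0$. For the remaining rounds, we apply Lemma 7 with the current posterior as the prior. By (3), every width is at least its initial value divided by $2\ell^4$.

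- The two pairs that contain $a_3$ have width at least $\sigma_q/(2\ell^4)$. They contribute at most $C\ell^{10}$.
- The pair $\{a_1,a_2\}$ has width $\varepsilon\tau\ge\gamma/(2\ell^4)$. It contributes at most $n\phi(2\sqrt\ell)\le1$ if $|\hat\psi|>2\sqrt\ell\,\tau$, and at most $C\ell^8/\gamma$ otherwise.

Therefore, by (12),
$$R_{\rm ts}\le C\ell^{10}+C\ell^8p/\gamma=C\ell^{10}+C\ell^9p^{3/2}\sqrt n\le Cr\ell^{10}.\qquad∎$$

### C.3 Regret of AdaTS and OracleTS

Call a Gaussian prior *confident* if $\chi$ and $\psi$ are independent, $\psi\sim\mathcal N(-x\sigma_0,\sigma_0^2)$, and $\mathbb P(A_*=a_3)\le n^{-2}$.

**Lemma 9.** Thompson sampling with a correct and confident prior has Bayes regret at least $\sqrt{np}/(C\ell)$.

*Proof.* Each $A_t$ has the law of $A_*$. So $a_3$ is pulled at all with probability at most $1/n$. Arm $a_2$ can be optimal only if $\psi\ge0$, so it is pulled at most $np$ times in expectation. By Markov's inequality, it is pulled more than $np\ell$ times with probability at most $1/\ell$.

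Outside these two events, (3) with $w'(v)=\sigma_0|v_2|$ shows that the posterior variance of $\psi$ always remains at least
$$\frac{\sigma_0^2}{1+\gamma^2np\ell}\ge\sigma_0^2(1-1/\ell).$$
Let $E_t$ be the event that, before round $t$, this variance is at least $\sigma_0^2(1-1/\ell)$ and the posterior mean of $\psi$ is within $2\sigma_0/\sqrt\ell$ of $-x\sigma_0$. By (10),
$$\mathbb P(E_t)\ge1-1/n-1/\ell-2e^{-2}\ge1/2 .$$

On $E_t$, the sample has $\tilde\psi_t>0$ with conditional probability at least $\bar\Phi(x+4/\sqrt\ell)\ge p/C$, by (11). In that case $A_t\ne a_1$. Hence
$$\mathbb P(E_t,\ A_t=a_2)\ge\frac p{2C}-n^{-2}\ge\frac{p}{4C}.$$
On $E_t$, the posterior mean of $(a_1-a_2)^\top\theta=-\varepsilon\psi$ is at least $\gamma(x-2/\sqrt\ell)\ge\gamma/2$. Gaps are nonnegative and $A_t$ is conditionally independent of $\theta$, so
$$\mathbb E\Delta_\theta(A_t)\ge\mathbb E\big[\mathbf 1\{E_t,\,A_t=a_2\}\,(a_1-a_2)^\top\theta\big]\ge\frac{p\gamma}{8C}.$$
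Summing over $t$ proves the lemma. ∎

**Proof of Theorem 5.** Let
$$q=\mathbb P(\chi\ge2\sigma_q)=\bar\Phi(y+2)\ge\ell^{-10}/C.$$
Since $\sqrt{np}=(nr)^{1/3}/\sqrt{10}$, Lemmas 8 and 9 leave one thing to show: each informed algorithm starts the task with a confident prior with probability at least $q/2$.

For both algorithms, the new $\psi$ is independent of $\chi$ and the side information. Suppose that, given the side information, $\chi$ has mean at least $\sigma_q$ and standard deviation at most $n^{-1/4}$. Then the prior is confident, because conditionally
$$\mathbb P(A_*=a_3)\le\mathbb P(\chi\le\sigma_q/2)+\mathbb P(\psi\ge\sigma_q/2)\le e^{-\sigma_q^2\sqrt n/8}+e^{-\ell^2/8}\le n^{-2}.$$

OracleTS knows $\chi$, so its prior is confident whenever $\chi\ge2\sigma_q$.

AdaTS coincides with agnostic TS in task 1. If $\chi\ge2\sigma_q$ and $\psi\le\sigma_q$ in that task, each pull of $a_3$ costs at least $\sigma_q$. Let $N_3$ be the number of these pulls. By Markov's inequality and Lemma 8,
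$$\mathbb P(\chi\ge2\sigma_q,\ N_3\ge n/2)\le e^{-\ell^2/2}+\frac{2R_{\rm ts}}{n\sigma_q}=\tilde O(n^{-1/2}).$$

If $N_3<n/2$, then one main arm is pulled at least $n/4$ times. The posterior standard deviation of $\chi$ is then at most $2/\sqrt n+\gamma\le n^{-1/4}$, and later tasks can only reduce it.

Fix $s\ge2$. By Chebyshev's inequality, the probability that this standard deviation is at most $n^{-1/4}$ at the start of task $s$, while the posterior mean misses $\chi$ by more than $\sigma_q$, is at most $n^{-1/2}/\sigma_q^2$. Thus AdaTS starts task $s$ with a confident prior with probability at least $q-\tilde O(n^{-1/2})\ge q/2$. ∎
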